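\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\HH{\mathbf H}
\newcommand\EE{\mathbf E}
\newcommand\F{\mathbb F}
\let\phi\varphi
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Overlapping gruppen\\
{\normalsize or}\\
what does a secret cost if every committee has one?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An organization of $n$ people has many overlapping groups. A group of $k$
members has a common secret of size $u$, and each member has a personal
secret of size $s$. Any $t$ members should be able to recover all of these.
A coalition of at most $w$ people, at most $r<t$ of them from the group,
should learn nothing about a secret of the group which it does not own,
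{\em even if it is told all other secrets of the organization}. The secrets
are independent, and the parameters may change from group to group.

We prove that, however the groups overlap, the total size of the shares is
at least the sum over the groups of
$$
   k\,\big(u+(k-t)s\big)\cdot\EE\,\frac1{t-\min(r,I)},
$$
where $I$ is an explicit hypergeometric random variable. For every symmetric
system, that is, when all sets of the same size carry the same kinds of
groups, we give an explicit linear scheme which meets this bound exactly and
also uses the least possible randomness. The scheme needs the secrets to be
vectors of suitably divisible length over a field with at least $n$ elements.
Csirmaz's gruppen secret sharing bound is the case of a single group. When
coalitions are small compared to the organization, sharing the common secrets
of all $k$-sets together is almost $t$ times cheaper than using Shamir's
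scheme for each of them.
\end{abstract}

\section{Introduction}

People in a large organization sit on many committees. A committee has a key,
and its members have passwords for the committee's business. Any $t$ members
should be able to restore the key as well as the passwords of the absent
ones. Small coalitions, which may include outsiders, should learn nothing.
As keys and passwords do get exposed, this guarantee should survive the
exposure of any of the other secrets. Each committee could run Shamir's
scheme \cite{shamir} on its own, and then everybody keeps a separate share for
every secret he helps to guard.

How much of this memory is really needed?

For a single team of $n$ people with passwords of size $s$, Csirmaz
\cite{gruppen} named the problem {\em gruppen secret sharing}. He showed that
for large $s$ the optimal share size is $(n-t)s$, rather than the $(n-1)s$
of separate sharing. The question behind his result is the basic one of
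multiple secret sharing: what can be gained by handling the secrets together?
For threshold structures it has been studied along two lines.
\begin{enumerate}
\item The secrets are independent and are protected jointly. The known results
typically say that nothing can be gained. See \cite{msss,masucci} for
threshold structures with no limit on the size of coalitions, and
\cite{multiramp} for ramp schemes on a common set of participants. Separate
coding is also optimal in symmetrical multilevel diversity coding, without
secrecy \cite{ryh} or with a common secrecy level \cite{ssmdc,jml}; there,
too, every file is spread over all participants.
\item Every $k$-element set has a key, any $t$ of its members can compute it,
and coalitions have at most $w$ members. These are the multisecret threshold
schemes of Jackson, Martin and O'Keefe \cite{jmo}, see also
\cite{barwick,farras}. Here the gain can be large, but each key is protected
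only on its own. The keys are allowed to be correlated, so in general they
cannot be prescribed, and exposing some of them may expose others. Such
one-by-one protection of independent secrets is studied in \cite{wlk}.
\end{enumerate}
We take the overlapping committees and bounded coalitions of the second line,
and ask for the strong security of the first line and of \cite{gruppen}. The
answer is a price list. A group has a {\em price} per member and per bit,
which depends only on $n$ and on the parameters of the group. No scheme can
pay less than the sum of the prices, and for symmetric systems with secrets
of suitable length an explicit linear scheme pays exactly this sum. The price
tells precisely when joint sharing helps in such a system. It does not help
if the groups contain everybody, if no secrecy is required against members,
or if the bound on coalitions is too large to be a restriction. In every other
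case it does, and the saving can approach a factor of $t$.

The model and the main theorem are in Section \ref{sec:defs}. The lower bound
is proved in Section \ref{sec:bounds}, and the matching scheme is described in
Section \ref{sec:protocol}. Section \ref{sec:recovery} deals with recovering
one secret without hurting the others. There we also show that in the setting
of \cite{gruppen} a leak-free recovery consisting of a single round of
deterministic messages forces the shares back to size $(n-1)s$. In Section
\ref{sec:dealer} we note that personal secrets can be distributed without a
dealer.

\section{Overlapping groups and their price}\label{sec:defs}

Let $P$ be the set of participants, $|P|=n$.

\begin{definition}\label{def:group}
A {\em group} $G$ consists of a set $K\subseteq P$ of $k$ {\em members},
integers $0\le r<t\le k$ and $w\ge0$, a {\em common secret} of size $u\ge0$,
and for each member a {\em personal secret} of size $s\ge0$, which that
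member {\em owns}. The {\em type} of $G$ is $(k,t,r,w,s,u)$. A set
$A\subseteq P$ is {\em qualified} for $G$ if $|A\cap K|\ge t$, and is
{\em forbidden} for $G$ if $|A|\le w$ and $|A\cap K|\le r$.

A {\em system} is a finite collection of groups; several of them may have the
same members. It is {\em symmetric} if, for each type, all $k$-element subsets
of $P$ carry the same number of groups of that type.
\end{definition}

The usual threshold structure is $r=t-1$; smaller $r$ gives ramp structures
\cite{ramp}. All secrets of a system are independent and uniformly
distributed, and size means entropy. A dealer, who sees the secrets and has
private randomness, gives one share to each participant. The {\em data} of a
participant is his share together with the secrets he owns.

\begin{definition}\label{def:secure}
A scheme is {\em sound} if the data of any set qualified for a group determine
all secrets of that group. It is {\em secure} if the following holds whenever
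$A$ is forbidden for $G$, and $x$ is a secret of $G$ not owned by a member of
$A$: the secret $x$ is independent of the data of $A$ and all other secrets of
the system, taken together.
\end{definition}

Fix a member $p$ of $G$, and put $P-p$ in a uniformly random order. Let $I$ be
the number of members of $G$ among the first $w$ people (among all of them if
$w>n-1$). The {\em load} and the {\em price} of $G$ are
$$
   e(G)=u+(k-t)s, \qquad \pi(G)=\EE\,\frac1{t-\min(r,I)} .
$$
The price does not depend on $p$. Written out for $w\le n-1$, it is
$$
   \pi(G)=\binom{n-1}{w}^{-1}\sum_{i=0}^{w}
        \frac{\binom{k-1}{i}\binom{n-k}{w-i}}{t-\min(r,i)} .
$$

\begin{theorem}\label{thm:main}
a) In a sound and secure scheme for any system, the total size of the shares
is at least
\begin{equation}\label{eq:bound}
    \sum_G k(G)\,e(G)\,\pi(G).
\end{equation}

b) Suppose the system is symmetric, the secrets are vectors over a finite
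field $\F$ with $|\F|\ge n$, and the load of each group, counted in field
elements, is divisible by $t,t-1,\dots,t-r$. Then there is an explicit, sound
and secure linear scheme in which the size of each share is exactly $1/n$
times {\rm(\ref{eq:bound})}.

c) If a sound and secure scheme attains {\rm(\ref{eq:bound})}, then its
randomness, $\HH(\text{shares}\mid\text{secrets})$, is minimal among all sound
and secure schemes for the same system.
\end{theorem}

Parts a) and c) are proved in Section \ref{sec:bounds}, part b) in Section
\ref{sec:protocol}. For a single group with $K=P$, $u=0$ and $r=w=t-1$ the
price is $1$, and we get back the share size $(n-t)s$ of \cite{gruppen}.

To compare with separate sharing, apply b) to one group with $P=K$. Every
member gets a share of size $e(G)/(t-\min(r,w))$. In the whole organization
$$
   \frac1t\le\pi(G)\le\frac1{t-\min(r,w)} .
$$
For $w\le n-1$ the smallest value of $I$ is $\max(0,w-n+k)$, and the price does
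not change beyond $w=n-1$. Thus the second inequality is an equality if and
only if
\begin{equation}\label{eq:nogain}
   k=n,\quad\text{or}\quad\min(r,w)=0,\quad\text{or}\quad w\ge n-k+r .
\end{equation}
This gives the following.

\begin{corollary}\label{cor:gain}
Assume the conditions of Theorem \ref{thm:main} b) on the field and on the
loads. If every group of a system, symmetric or not, satisfies
{\rm(\ref{eq:nogain})}, then treating the groups separately minimizes the total
share size. If a symmetric system has a group of positive load which violates
{\rm(\ref{eq:nogain})}, then the scheme of Theorem \ref{thm:main} b) is strictly
better than these separate schemes.
\end{corollary}

For example, take $w=s=0$. If files are assigned to arbitrary sets of servers
with arbitrary recovery thresholds, then coding across files cannot reduce the
total storage. When every file is assigned to all servers, this is the sum
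rate theorem of \cite{ryh}. For non-symmetric systems outside
(\ref{eq:nogain}) the bound need not be tight, as a single threshold group with
$k<n$ shows, and we do not determine the optimum.

As $I=0$ with probability at least $1-w(k-1)/(n-1)$, we have
$$
   \pi(G)\le \frac1t+\frac{w(k-1)}{n-1}.
$$
Let every $k$-set have a common secret, with $r=t-1\le w$. Shamir's scheme
costs a member one bit for each secret bit. If $wkt$ is small compared to $n$,
then our scheme costs about $1/t$, which is what it would cost to store the
secrets with no secrecy at all.

\medskip
The smallest case already shows where the saving comes from. Let $k=t=2$ and
$r=w=1$, and let each pair $p<q$ have a two-bit common secret
$(b_{pq},c_{pq})$. Separate sharing gives $2(n-1)$ bits to everyone. Instead,
the dealer picks one random bit $z_p$ for each participant and tells it to
$p$. Then, for every pair $p<q$, he gives
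$$
    c_{pq}\oplus z_p\oplus z_q \ \text{ to $p$, and }\
    b_{pq}\oplus c_{pq}\oplus z_p\oplus z_q \ \text{ to $q$.}
$$
The two together find both secret bits. A single participant sees his own
random bit and $n-1$ further bits, each hidden by the random bit of a different
colleague, so he learns nothing. Shares have $n$ bits. The price is
$n/(2n-2)$, so this is optimal. The mask $z_q$ is used in $n-1$ groups, but no
single participant other than $q$ meets it twice. The general scheme must
arrange such a reuse against all coalitions at once.

\section{Nobody can pay less}\label{sec:bounds}

The price has a simple explanation. Suppose the data of $w$ random people are
revealed, and $i\le r$ of them belong to $G$. The remaining secrets of $G$ are
still hidden, and any $t-i$ further members can recover them. So an average
further member must hold a $1/(t-i)$ fraction of the load. What needs a proof
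is that these amounts add up over the groups, whatever their overlaps and
thresholds are.

We use the entropy method \cite{capocelli}, and remove participants one at a
time. This can be done in two ways. Revealing somebody's data makes use of
security, and throwing it away makes use of the redundancy $k>t$. Neither step
is available for all groups. We therefore split the bound into two
inequalities, and prove one by each kind of step.

Recall that a {\em polymatroid} is a monotone and submodular function $f$ on
the subsets of a finite set with $f(\emptyset)=0$. We write $XY$ for
$X\cup Y$, and $f(X\,|\,Y)$ for $f(XY)-f(Y)$. For fixed $Y$ the latter is again
a polymatroid, and it can only decrease when $Y$ grows. In this section a
group may have several common secrets; $u$ is their total size.

\begin{definition}\label{def:realize}
Let $J$ be the set of (names of) all secrets in a system. A polymatroid $f$ on
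$P\cup J$ {\em realizes} the system if for each group $G$ and each secret $j$
of $G$ the value $f(j)$ is the size of $j$, and for all $A\subseteq P$
\begin{enumerate}
\item $f(j\,|\,A)=0$ if $A$ is qualified for $G$ or contains the owner of $j$;
\item $f(j\,|\,A\cup(J-j))=f(j)$ if $A$ is forbidden for $G$ and no member of
$A$ owns $j$.
\end{enumerate}
\end{definition}

In a sound and secure scheme the joint entropies of the participants' data and
of the secrets form such a polymatroid. Condition 2 with $A=\emptyset$ shows
that $f$ is additive on $J$.

Call a group {\em guarded} if $r\ge1$ and $w\ge1$, and {\em open} otherwise.
For $q\in P$ we define two groups on the participant set $P-q$.
\begin{itemize}
\item If $G$ is guarded, then $G/q$ is obtained by decreasing $w$ by one. When
$q\in K$, we also remove $q$ and his personal secret from the group, and
decrease both $t$ and $r$ by one.
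\item If $k>t$, then $G\backslash q$ has the same $t$, $r$ and $w$ as $G$. When
$q\in K$, we remove $q$ from the group, and his personal secret becomes a common
one.
\end{itemize}
Neither operation changes the load $u+(k-t)s$. The first one keeps $k-t$, and
the second one keeps the group open or guarded. If $G$ is guarded, $k>t$ and
$p\ne q$, then $(G\backslash q)/p=(G/p)\backslash q$.

We attach two numbers to a group. They will be its contributions to
$\sum_p f(p)$ and to $f(P)$, respectively. The first is
$$
   \alpha(G)=k\big(s+e(G)\pi(G)\big).
$$
The second is defined by recursion on $n$:
$$
  \beta(G)=\begin{cases}
     ks+u & \text{if $G$ is open,}\\[2pt]
     \frac1n\big(\alpha(G)+\sum_{q\in P}\beta(G/q)\big)
          & \text{if $G$ is guarded.}
  \end{cases}
$$

\begin{lemma}\label{lemma:identities}
With $q$ running over $P$, the following hold.

a) If $G$ is guarded, then $\sum_q\alpha(G/q)=(n-1)\alpha(G)$.

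b) If $k>t$, then $\sum_q\alpha(G\backslash q)=(n-1)\alpha(G)$.

c) If $k>t$, then $\sum_q\beta(G\backslash q)=n\beta(G)$.

d) If $k=t$, then $\beta(G)=\alpha(G)$.
\end{lemma}

\begin{proof}
a) Fix $p\in K$, and condition the random order of $P-p$ on its first element
$q$. If $q\notin K$, then passing to $G/q$ leaves $t$, $r$ and $I$ unchanged. If
$q\in K$, then each of them drops by one. In both cases $t-\min(r,I)$ stays the
same, so $\pi(G)$ is the average of $\pi(G/q)$ over $q\ne p$. Hence
$$
  \sum_q\alpha(G/q)=\sum_{p\in K}\sum_{q\ne p}\big(s+e(G)\pi(G/q)\big)
     =(n-1)\alpha(G).
$$

b) Now condition on the last element $q$ of the order, and delete it. If
$w\le n-2$, then $I$ does not change. If $w\ge n-1$, then $I\ge k-2\ge t-1\ge r$
both before and after the deletion. So $\min(r,I)$ is the same, $\pi(G)$ is the
average of $\pi(G\backslash q)$ over $q\ne p$, and we finish as in a).

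c) If $G$ is open, then $\beta(G\backslash q)=\beta(G)$, both being the total
size of the secrets. If $G$ is guarded, then by b) and by induction on $n$
\begin{align*}
  (n-1)\sum_q\beta(G\backslash q)
   &=\sum_q\alpha(G\backslash q)
       +\sum_{p\in P}\sum_{q\ne p}\beta\big((G/p)\backslash q\big)\\
   &=(n-1)\Big(\alpha(G)+\sum_{p\in P}\beta(G/p)\Big)=(n-1)\,n\beta(G).
\end{align*}

d) If $G$ is open, then $\pi(G)=1/k$ and $e(G)=u$, so $\alpha(G)=ks+u$. If $G$ is
guarded, then $\beta(G/q)=\alpha(G/q)$ by induction, and a) gives the claim.
\end{proof}

\begin{lemma}\label{lemma:two}
If the polymatroid $f$ realizes a system, then
\begin{align}
   f(P)&\ge\sum_G\beta(G),\label{eq:A}\\
   \sum_{p\in P}f(p)-f(P)&\ge\sum_G\big(\alpha(G)-\beta(G)\big).\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $n$. Assuming both inequalities for fewer participants, we
first prove (\ref{eq:A}) for all systems on $P$, and then (\ref{eq:B}). Both are
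trivial for the empty system.

\smallskip\noindent{\em Proof of {\rm(\ref{eq:A})}.}
Let $O$ be the set of secrets of the open groups. As $P$ determines them,
$f(P)=f(O)+f(P\,|\,O)$, and $f(O)$ is the sum of $\beta(G)$ over the open
groups. The polymatroid $f(\,\cdot\,|\,O)$ realizes the system of the other
groups. So we may assume that all groups are guarded, and that there is at
least one. Then $n\ge2$.

Fix $q\in P$. Let $J_q$ be the set of secrets not owned by $q$, and let
$f_q=f(\,\cdot\,|\,q)$ on $(P-q)\cup J_q$. We claim that $f_q$ realizes the
system of the groups $G/q$. If $A$ is qualified for $G/q$, then $Aq$ is qualified
for $G$, and this gives Condition 1. If $A$ is forbidden for $G/q$, then $Aq$ is
forbidden for $G$. So for a secret $j$ of $G/q$ not owned in $A$ we have
$$
   f(j)\ge f_q(j)\ge f_q\big(j\,|\,A\cup(J_q-j)\big)
        \ge f\big(j\,|\,Aq\cup(J-j)\big)=f(j).
$$
This gives Condition 2 and, taking $A=\emptyset$, shows that sizes are
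preserved.

The induction hypothesis, namely (\ref{eq:A}) and the sum of (\ref{eq:A}) and
(\ref{eq:B}), now yields
$$
   f(P)-f(q)\ge\sum_G\beta(G/q), \qquad
   \sum_{p\ne q}f(p)\ge\sum_{p\ne q}f_q(p)\ge\sum_G\alpha(G/q).
$$
Sum the second inequality over $q$. By Lemma \ref{lemma:identities} a) we get
$\sum_pf(p)\ge\sum_G\alpha(G)$. Then sum the first one over $q$:
$$
   nf(P)\ge\sum_G\Big(\alpha(G)+\sum_q\beta(G/q)\Big)=n\sum_G\beta(G).
$$

\smallskip\noindent{\em Proof of {\rm(\ref{eq:B})}.}
Start again with an arbitrary system. Groups with $k=t$ contribute nothing by
Lemma \ref{lemma:identities} d). Discard them with their secrets; the
restriction of $f$ realizes what remains. So we may assume that $k>t$ in every
group, and that there is at least one group. Then $n\ge2$.

For each $q$ the restriction of $f$ to $(P-q)\cup J$ realizes the system of the
groups $G\backslash q$. Apply (\ref{eq:B}) to these $n$ restrictions and add up.
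By Lemma \ref{lemma:identities} b) and c),
\begin{equation}\label{eq:deleted}
   (n-1)\sum_pf(p)-\sum_qf(P-q)\ge\sum_G\big((n-1)\alpha(G)-n\beta(G)\big).
\end{equation}

Next we take away from each participant the information which is independent
of everybody else. This is the {\em tightening} of a polymatroid, see
\cite{matus}. Put
$$
   d_p=f(p\,|\,P-p),\qquad g(X)=f(X)-\sum_{p\in X\cap P}d_p .
$$
As $k>t$, the set $P-p$ determines all secrets, so
$d_p=f(p\,|\,(P-p)\cup J)$. Therefore $g(p\,|\,X)=f(p\,|\,X)-d_p\ge0$ whenever
$p\in P$ is not in $X$. Also $g(j\,|\,X)=f(j\,|\,X)$ for all $j\in J$ and all $X$.
Thus $g$ is monotone. It is submodular, as it differs from $f$ by an additive
function. Definition \ref{def:realize} involves only the values
$f(j\,|\,X)$, so $g$ realizes the same system. We have already proved
(\ref{eq:A}) for $n$ participants, and for $g$ it says
$$
   \sum_qf(P-q)-(n-1)f(P)=g(P)\ge\sum_G\beta(G).
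$$
Adding this to (\ref{eq:deleted}) and dividing by $n-1$ gives (\ref{eq:B}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} a) and c)]
Let $f$ be the entropy function of the scheme. By Lemma \ref{lemma:two},
$$
   \sum_pf(p)\ge\sum_G\alpha(G)=\sum_Gk(G)s(G)+\sum_Gk(G)e(G)\pi(G).
$$
The left hand side is at most the total size of the shares plus the total size
of the personal secrets, and the latter is $\sum_Gk(G)s(G)$. This proves a).

The randomness of a scheme is $f(P)-f(J)$, where $f(J)$ depends on the system
only. By (\ref{eq:A}) every scheme has $f(P)\ge\sum_G\beta(G)$. A scheme attaining
(\ref{eq:bound}) has $\sum_pf(p)=\sum_G\alpha(G)$, and then (\ref{eq:B}) gives
$f(P)\le\sum_G\beta(G)$. This proves c).
\end{proof}

\section{A protocol which pays no more}\label{sec:protocol}

A symmetric system is a union of classes, each having one group of a fixed type
on every $k$-subset of $P$. We handle the classes with independent randomness,
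so fix one of them. Sizes are counted in elements of $\F$. First we assume that
each $k$-set has only a common secret, an element of $\F^e$ with $e>0$.
Personal secrets are added at the end.

A forbidden set has at most $n-k+r$ elements, and the price is $1/(t-r)$ for
every $w\ge n-k+r$. So we may assume
\begin{equation}\label{eq:w}
    w\le n-k+r\le n-1 .
\end{equation}
Assign different field elements $a_p$ to the participants.

The secret of $K$ will be computed from several polynomials of degree less than
$t$, and a member $p$ will know their values at $a_p$. The polynomials come in
levels $0,1,\dots,r$. Those of level $h$ have to provide protection only
against coalitions with at least $h$ members in $K$. A coalition meets only some
of the groups this heavily, so these polynomials can be correlated across the
groups, and this is what shortens the shares.

\subsection*{Inside one group}

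Let $m_i=e/(t-i)$ for $0\le i\le r$, and $m=m_r$. The {\em level} of an index
$1\le\ell\le m$ is the least $h$ with $\ell\le m_h$. The arrangement in the next
proof is akin to the one used in communication efficient secret sharing and in
staircase codes \cite{staircase,hlkb}.

\begin{lemma}\label{lemma:local}
There is a linear map $\Phi$, sending $m$-tuples $(\psi_1,\dots,\psi_m)$ of
polynomials of degree less than $t$ to $\F^e$, with the following property. Given
$i\le r$ different field elements and $z\in\F^e$, there is a tuple with image
$z$ in which every $\psi_\ell$ vanishes at these $i$ places, and $\psi_\ell=0$
for $\ell>m_i$.
\end{lemma}

\begin{proof}
Write the coefficient of $x^c$ in $\psi_\ell$ into the cell $(\ell,c)$, in row
$\ell$ of a table. Each of the rectangles
$$
    R_i=\{(\ell,c): 1\le\ell\le m_i,\ i\le c<t\},\qquad 0\le i\le r,
$$
has $e$ cells. Label the cells of $R_0$ by $1,\dots,e$. For $i=1,\dots,r$ in turn,
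copy the labels of $R_{i-1}\setminus R_i$ bijectively to the cells of
$R_i\setminus R_{i-1}$. The latter cells lie in rows $m_{i-1}<\ell\le m_i$, so they
had no label before, and a label is always copied to a later row. Each label
occurs exactly once in each $R_i$. Let coordinate $\lambda$ of $\Phi$ be the sum
of the entries labeled $\lambda$.

Now fix $i$, and put zeros in the rows after $m_i$. The labeled cells in the
first $m_i$ rows are those of $R_0\cup\dots\cup R_i$. Among the ones with a given
label, the cell in $R_i$ lies in a strictly later row than the others. Fill in
the rows $1,\dots,m_i$ in this order. In row $\ell$ first choose the entries with
$c\ge i$. These are in $R_i$, and all other entries with the same labels are
already fixed, so we can make the corresponding coordinates of $\Phi$ agree with
$z$. Then choose the $i$ lowest coefficients by interpolation so that
$\psi_\ell$ vanishes at the given places. At the end every label has been taken
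care of.
\end{proof}

\subsection*{Across the groups}

Let $V$ be the vector space over $\F$ with basis $v_p$, $p\in P$. Fix an order on
$P$. For a $k$-set $K$ let $v_K$ be the wedge product of the $v_p$, $p\in K$, in
this order; these form a basis of $\bigwedge^kV$. (Exterior powers have been
used in distributed storage to build regenerating codes, see \cite{dlw}.)

A {\em family} $\phi$ assigns a polynomial $\phi_K$ of degree less than $t$ to
each $k$-set $K$. We collect the values which $p$ should know into the vector
$$
   y_p(\phi)=\sum_{K\ni p}\frac{\phi_K(a_p)}{\prod_{q\in K-p}(a_p-a_q)}\,v_K .
$$

\begin{claim}\label{claim:families}
Suppose that $y_p$ is in the span of $\{v_K:K\ni p\}$ for each $p\in P$. There is
a family $\phi$ with $y_p=y_p(\phi)$ for all $p$ if and only if
\begin{equation}\label{eq:checks}
    \sum_{p\in P}a_p^c\,y_p=0\qquad\text{for } 0\le c<k-t .
\end{equation}
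The polynomial $\phi_K$ is determined by the coefficients of $v_K$ in the vectors
$y_p$.
\end{claim}

\begin{proof}
Look at the coefficient of one $v_K$. By Lagrange's formula, if $\deg\psi<k$, then
$\sum_{p\in K}\psi(a_p)/\prod_{q\in K-p}(a_p-a_q)$ is the coefficient of $x^{k-1}$
in $\psi$. It is zero for $\psi=x^c\phi_K$, so the conditions are necessary.
They form a Vandermonde system of rank $k-t$ in $k$ unknowns. Polynomials of
degree less than $t$ map injectively into its $t$-dimensional solution space,
hence onto it.
\end{proof}

Let $C\subseteq V$ be the $w$-dimensional space of the vectors
$\sum_p\psi(a_p)v_p$ with $\deg\psi<w$. For $p\in P$ and $0\le h\le r$ let
$$
   U_{p,h}=v_p\wedge{\textstyle\bigwedge^h}C\wedge{\textstyle\bigwedge^{k-1-h}}V .
$$
This is the span of the wedge products of $v_p$, of $h$ vectors from $C$, and of
$k-1-h$ arbitrary vectors. Let $\mathcal L_h$ be the linear space of those
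families $\phi$ for which $y_p(\phi)\in U_{p,h}$ for every $p$. The definition
does not mention any coalition, and yet it fits all of them.

\begin{lemma}\label{lemma:global}
Let $W\subset P$ have $w$ elements, and let $0\le h\le r$.

a) For $p\notin W$ the dimension of $U_{p,h}$ is the number of $k$-sets $K\ni p$
with $|K\cap W|\ge h$.

b) Let $K$ be a $k$-set with $|K\cap W|=i\ge h$, and let $\psi$ be a polynomial of
degree less than $t$ with $\psi(a_q)=0$ for $q\in K\cap W$. Then there is a
$\phi\in\mathcal L_h$ such that $y_q(\phi)=0$ for all $q\in W$, $\phi_K=\psi$, and
$\phi_L=0$ for all $L\ne K$ with $|L\cap W|\ge i$.
\end{lemma}

\begin{proof}
Define a linear map $\theta$ of $V$ as follows. For $p\notin W$ let
$\theta v_p=v_p$. For $q\in W$ let $\theta v_q$ be the unique vector of $C$ with
coordinate $1$ at $q$ and $0$ on $W-q$. Then $\theta v_q-v_q$ is supported outside
$W$. So $\theta$ is invertible, and it takes the span of $\{v_q:q\in W\}$ onto
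$C$. For the induced automorphism of $\bigwedge^kV$, expanding the product gives
\begin{equation}\label{eq:triangular}
   \theta v_K=v_K+\big(\text{a combination of vectors $v_L$ with }
        |L\cap W|<|K\cap W|\big).
\end{equation}
For $p\notin W$ the space $\theta^{-1}U_{p,h}$ is spanned by the products of $v_p$,
of $h$ basis vectors indexed by $W$, and of $k-1-h$ arbitrary basis vectors.
Consequently
\begin{equation}\label{eq:basis}
   \{\theta v_K: p\in K,\ |K\cap W|\ge h\}\quad\text{is a basis of }U_{p,h},
\end{equation}
which proves a).

For b) start with the family which is $\psi$ at $K$ and zero elsewhere. Its
vectors are $c_pv_K$, where the scalar $c_p$ is zero unless $p\in K\setminus W$.
They satisfy (\ref{eq:checks}), and hence so do their images
$y_p=c_p\,\theta v_K$. By (\ref{eq:basis}) we have $y_p\in U_{p,h}$ for every $p$.
In particular $y_p$ is in the span of $\{v_L:L\ni p\}$, so by Claim
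\ref{claim:families} these vectors come from a family $\phi\in\mathcal L_h$.
Clearly $y_q=0$ for $q\in W$. By (\ref{eq:triangular}), applying $\theta$ did not
change the coefficient of any $v_L$ with $|L\cap W|\ge i$, so it did not change
the polynomials at these sets.
\end{proof}

\subsection*{The scheme}

Let $Z$ be the linear space of all tuples $(\phi^1,\dots,\phi^m)$ of families such
that $\phi^\ell\in\mathcal L_h$, where $h$ is the level of $\ell$. Such a tuple
gives
\begin{itemize}
\item the secret $\Phi(\phi^1_K,\dots,\phi^m_K)$ to the $k$-set $K$, and
\item the share $y_p(\phi^1),\dots,y_p(\phi^m)$ to participant $p$. Each of these
vectors is stored by its coordinates in a fixed basis of the appropriate
$U_{p,h}$.
\end{itemize}
The dealer chooses uniformly among those elements of $Z$ which give the
prescribed secrets. We will see below that there are such elements.

\begin{proof}[Proof of Theorem \ref{thm:main} b)]
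A member $p$ of $K$ reads off $\phi^\ell_K(a_p)$ from the coefficient of $v_K$ in
$y_p(\phi^\ell)$. Any $t$ members can interpolate all the $\phi^\ell_K$ and apply
$\Phi$. Thus the scheme is sound.

To find the size of the share of $p$, choose a $w$-set $W\subseteq P-p$, which is
possible by (\ref{eq:w}). By Lemma \ref{lemma:global} a), a set $K\ni p$
contributes one field element for each $\ell$ whose level is at most
$|K\cap W|$. So the share consists of
$$
   \sum_{K\ni p}m_{\min(r,|K\cap W|)}
   =\sum_{K\ni p}\frac e{t-\min(r,|K\cap W|)}=\binom{n-1}{k-1}\,e\,\pi
$$
field elements. Here we used that $|K\cap W|$ has the same distribution whether
$K\ni p$ is random and $W$ is fixed, or the other way round. This is $1/n$ times
the contribution $\binom nk k\,e\,\pi$ of the class to (\ref{eq:bound}).

For security we prove the following statement.
\begin{itemize}
\item[$(*)$] If $|W|=w$, $|K\cap W|\le r$ and $z\in\F^e$, then some element of $Z$
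gives zero shares to all members of $W$, the secret $z$ to $K$, and the secret
$0$ to every other $k$-set.
\end{itemize}
Fix $W$, and use induction on $i=|K\cap W|$. Take the polynomials $\psi_\ell$ which
Lemma \ref{lemma:local} provides for $z$ and the places $a_q$, $q\in K\cap W$. If
$\ell\le m_i$, then the level of $\ell$ is at most $i$, and Lemma
\ref{lemma:global} b) extends $\psi_\ell$ to a family $\phi^\ell$ of that level. If
$\ell>m_i$, let $\phi^\ell=0$. This element of $Z$ gives zero shares to $W$ and the
secret $z$ to $K$. Any other set $L$ which gets a nonzero secret has
$|L\cap W|<i$. There is no such set if $i=0$, and otherwise their secrets can be
cancelled one by one using the induction hypothesis. This proves $(*)$.

Let $A$ be forbidden for the group on $K$. Enlarge $A$ to a $w$-set $W$, using
people outside $K$ as long as there are any. By (\ref{eq:w}) we still have
$|K\cap W|\le r$, so $(*)$ applies. Taking $A=\emptyset$ for every $K$, we see
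that all assignments of secrets occur. For general $A$, adding the element
from $(*)$ is a bijection between the dealer's choices for two assignments which
differ only at $K$, and it keeps the shares of $A$. Therefore the distribution of
the shares of $A$, given all the secrets, does not depend on the secret of $K$.

It remains to treat personal secrets. Let the group on $K$ have the common secret
$x_0\in\F^u$ and the personal secrets $x_p\in\F^s$, $p\in K$. We run the above
scheme with the secret
$$
   z_K=\Big(x_0,\ \sum_{p\in K}x_p,\ \sum_{p\in K}a_px_p,\ \dots,\
        \sum_{p\in K}a_p^{k-t-1}x_p\Big)
$$
for $K$; its length is the load $u+(k-t)s$. Any $t$ members recover $z_K$ and
subtract their own personal secrets from the sums. What is left is an invertible
Vandermonde system for the other $k-t$ personal secrets. A change in one secret of
the group changes $z_K$ only, so it does not change the distribution of the shares
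of a forbidden set $A$. If this secret is not owned in $A$, then the rest of the
data of $A$ is among the other secrets. As the secrets are independent, this is
the security required by Definition \ref{def:secure}.
\end{proof}

\section{Recovering a secret}\label{sec:recovery}

A share serves many groups, so it should not be handed over when one secret is
needed. Our scheme is linear: given $t$ helpers from a group, the wanted secret is
a sum of $t$ terms, each computed by one helper from his own data. Thus the
two-round method of \cite{gruppen} applies. First every two helpers agree on a
fresh random vector, which one of them adds to his term and the other subtracts.
Then the masked terms are sent privately to the recipient. For any coalition, the
masked terms of the helpers outside it are uniformly distributed subject to their
sum. So a coalition containing the recipient learns the recovered secret and
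nothing more, and other coalitions learn nothing.

It was observed in \cite{gruppen} that the scheme given there leaks if the
masking round is left out. We show that this is not a defect of that particular
scheme. Consider a single group with $K=P$, $u=0$, $r=w=t-1$ and $2\le t<n$. A
{\em one-round recovery} specifies, for each $p$, each $t$-set $B\not\ni p$ and
each $q\in B$, a message from $q$ to $p$. The message is a function of the data of
$q$, and the $t$ messages from $B$ determine the secret of $p$. The {\em view} of a
coalition consists of its data and all messages addressed to its members. The
recovery is {\em leak-free} if the scheme remains secure with the view in place of
the data.

\begin{theorem}\label{thm:oneround}
In this setting, a sound scheme with a leak-free one-round recovery gives
everybody a share of size at least $(n-1)s$.
\end{theorem}

\begin{proof}
Fix a participant $q$ with data $D_q$. Choose $A\subseteq P-q$ of size $t-1$, and a
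further participant $q'$ outside $Aq$. For $p\in A$ let $Y_p$ be the collection of
all messages from $q$ to $p$, and let $Y=(Y_p)_{p\in A}$.

The coalition $A'=(A-p)\cup\{q'\}$ is forbidden, so its view is independent of the
secret of $p$. This view contains $Y_{p'}$ for all $p'\in A-p$. Together with $Y_p$ it
determines all messages sent to $p$ by the helper set $A'q$, and so it determines the
secret of $p$. Hence $Y_p$ has entropy at least $s$ given the other components of $Y$,
and $\HH(Y)\ge(t-1)s$.

The view of $A$ contains $Y$, and is independent of the $n-t+1$ secrets owned outside
$A$. Together with $D_q$ it determines all of them. Hence
$\HH(D_q\,|\,Y)\ge(n-t+1)s$. As $Y$ is a function of $D_q$, we get
$\HH(D_q)\ge ns$, and only $s$ of this comes from the secret of $q$.
\end{proof}

Separate Shamir schemes attain this bound when $s$ is large enough: each helper
sends $p$ his share of the secret of $p$. So the whole saving of gruppen secret
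sharing is lost if one insists on a recovery of this kind.

\section{Doing without the dealer}\label{sec:dealer}

Suppose that all secrets are personal ones, and that the participants follow the
protocol and can talk privately. Then the scheme of Section \ref{sec:protocol} can
be set up in the way proposed in \cite{gruppen}. Each participant runs the dealer's
algorithm with his own secrets, putting zero in place of all the others, and sends
out the resulting shares. Everybody adds up what he has received.

For given secrets, the dealer's choices form a coset of a fixed subspace of $Z$. A
sum of independent uniform elements of such cosets is uniform in the coset which
belongs to the sum of the secrets. So the final shares have the same distribution
as with a trusted dealer. Let $A$ be forbidden for a group, and consider a secret of
that group owned by some $p\notin A$. It influences only the instance run by $p$.
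From this instance $A$ sees just its own shares, and we proved that their distribution
does not depend on that secret. Thus the scheme stays secure even if the coalition
keeps every message of the set-up.

\end{document}
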